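# The Effective Number of Clusters in Multilevel Regression of Covariance Matrix Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies of brain connectivity often collect covariance matrices from subjects nested in clusters. Multilevel covariate-assisted principal regression gives each cluster its own projections, links them through a von Mises-Fisher distribution, and shares the regression slopes. This manuscript asks how many clusters such a study is actually worth for learning the slopes. Consider $m$ clusters with $N$ observations each, dimension $p$, a fixed number $K$ of components, and a known concentration $\kappa$. The minimax error for the slopes is shown to have order $\{p/(Nm_{\rm eff})\}^{1/2}$, where

$$m_{\rm eff}=m^{1/K}+m\min(1,\kappa/p)^4 .$$

The bounds match without logarithmic factors, uniformly in $p$, $m$ and $\kappa$, provided that each subject contributes at least a constant multiple of $p$ observations. Pooling is therefore complete when $\kappa\gtrsim p$, and the spherical model does not improve the rate at all when $\kappa\lesssim p\,m^{-(K-1)/(4K)}$. For detecting a covariate effect with $K\ge2$, the optimal rate has $m^{1/2}$ in place of $m^{1/K}$ and is attained without knowing $\kappa$. Neither the estimators nor the test estimate any cluster-specific projection.

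## 1 Introduction

Functional connectivity is commonly summarized by the covariance matrix of signals from brain regions. A covariate may change connectivity by the same amount in several groups of subjects while acting on a different subnetwork in each. The groups then share an effect size, but not the direction in which it can be seen.

Covariate-assisted principal regression (Zhao et al., 2021) seeks projections whose variances are log-linear in the covariates. Green et al. (2026) introduced a multilevel version, MCAP, with von Mises-Fisher projections that vary by cluster. In fixed dimension, they give asymptotic normality when the projections are known, and consistency under an identifiability condition when they are not. These results do not quantify how much the clusters can borrow from one another.

Methods for pooling covariance matrices include common principal components (Flury, 1984) and the hierarchical eigenmodel (Hoff, 2009). Recent theory gives optimal rates for a subspace shared exactly by many matrices (Agterberg, 2026), and pools separated, supercritical spike eigenvalues across sites with a common covariance matrix (Yan et al., 2026). For a single matrix, Onatski et al. (2014) determined the power to detect several subcritical spikes. The closest work on differing directions is Yang et al. (2026). For a fixed number $m$ of rank-one Wigner matrices whose spikes have pairwise correlation $\rho^2$, their threshold for recovering the directions improves by the factor $1+(m-1)\rho^4$. The same fourth power appears below.

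A second related literature concerns signals observed under random rotations. At high noise, their sample complexity is governed by the lowest moments that identify the signal (Bandeira et al., 2020, 2023), and non-uniform rotations can reduce it (Abbe et al., 2019). For fixed dimension, additive noise and uniform rotations, this principle predicts the exponent $1/(2K)$ obtained here. Similar exponents arise from moment matching in finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020).

This manuscript determines the joint dependence on the dimension, the number of clusters and the concentration, with unknown baseline covariance matrices and cluster-specific designs. To our knowledge, neither the transition in $\kappa$ nor the dimension-uniform rate at $\kappa=0$ was known. The proofs use two additional tools. One is a polynomial transformation that shrinks a spectrum to the noise level while preserving unbiasedness. The other is a dimension-free comparison of von Mises-Fisher and uniform projections, which remains valid when the covariate effect is easily detectable.

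Section 2 motivates the question. Section 3 gives the model, procedures and theorems, and Sections 4 and 5 discuss their implications and limits. Proofs are in the Appendix.

## 2 Motivation: Pooling Across Age Clusters

Green et al. (2026) analyzed $m=17$ age clusters and $p=75$ regions from the Human Connectome Project. They retained one component, whose orientation varied across ages. Further components too weak to be seen in one cluster could be studied only by pooling.

Pooling can fail for a simple reason. Suppose that a covariate raises the log variance by $b$ along one direction and lowers it by $b$ along another. If these directions are scattered uniformly over clusters, the average effect on the log covariance matrix is zero. The effect still appears in its squared norm, $2b^2$, which does not depend on orientation. With $K$ components, orientation-free summaries up to degree $K$ are needed, and the high-degree summaries are noisy. Concentrated directions restore some signal in the average. The two terms of $m_{\rm eff}$ measure these two sources of information.

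## 3 Model and Methods

Cluster $i=1,\dots,m$ contains $n$ units. Unit $j$ has a scalar covariate $x_{ij}$ and observations $y_{ijt}\sim\mathcal N(0,\Sigma_{ij})$ in $\mathbb R^p$, for $t=1,\dots,T$. Given the covariance matrices, all observations are independent. A *frame* is a matrix with orthonormal columns, of size $p\times K$ unless stated otherwise. The model is

$$\Sigma_{ij}=\Sigma_{i0}\exp(x_{ij}B_i),\qquad B_i=\Gamma_i\operatorname{diag}(\beta)\Gamma_i^\top, \tag{1}$$

where $\Gamma_i=(\gamma_{i1},\dots,\gamma_{iK})$ is a frame of eigenvectors of the unknown positive definite baseline $\Sigma_{i0}$. Each component thus satisfies the MCAP equation

$$\log(\gamma_{ik}^\top\Sigma_{ij}\gamma_{ik})=\beta_{0ik}+x_{ij}\beta_k .$$

The distribution $\mathrm{vMF}(M,\kappa)$, with mean frame $M=(\mu_1,\dots,\mu_K)$, has density proportional to

$$\exp\{\kappa\operatorname{tr}(M^\top\Gamma)\}=\prod_k\exp(\kappa\mu_k^\top\gamma_k)$$

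with respect to the uniform law on frames. It is the product of $K$ von Mises-Fisher densities, restricted to orthogonal directions.

The components are unlabeled, so error is measured by

$$d(\beta,\beta')=\min_\pi\max_k|\beta_k-\beta'_{\pi(k)}|,$$

where $\pi$ ranges over permutations. Write

$$N=nT,\qquad \delta=\sqrt{p/N},\qquad \rho=\min(1,\kappa/p),\qquad \nu_K=1+K(2K+1)^K .$$

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Positive constants $c,C,C_0,\dots$ depend only on $K$ and on the constants $v,\Lambda$ of Assumption 1 below.

### 3.1 Methods

Sort the units of each cluster by covariate. Let $h=\lfloor n/2\rfloor$, and pair unit $j\le h$ with $j'=n+1-j$. Split each unit's observations into $\nu_K$ blocks of size $\tau=\lfloor T/\nu_K\rfloor$. From the sample covariance matrices $S_{ij}=\tau^{-1}\sum_t y_{ijt}y_{ijt}^\top$ of one block, form

$$\hat\Theta_i=\frac{\tau-p-1}{\tau h}\sum_{j=1}^hS_{ij}^{-1}S_{ij'}-I. \tag{2}$$

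This is unbiased for $f_i(B_i)$, where

$$f_i(b)=h^{-1}\sum_{j\le h}\{e^{(x_{ij'}-x_{ij})b}-1\}$$

is known and increasing.

Products of independent copies of (2) estimate spectral moments without bias, an idea used for covariance spectra by Kong and Valiant (2017). Raw moments are too noisy when slopes are close to each other but far from zero. Pilot localization is a standard remedy (Han et al., 2018; Bakshi et al., 2026). Here the localization must add no bias, since $m$ may be arbitrarily large.

A pilot supplies a set $\mathcal I$ of total length at most $C\delta$ containing zero and the slopes. Appendix B constructs a polynomial $g_i$ for which $G_i=g_i\circ f_i$ satisfies $G_i(0)=0$ and

$$c\min(b'-b,\delta)\le G_i(b')-G_i(b)\le C\min(b'-b,\delta),\qquad b<b'\text{ in }\mathcal I. \tag{3}$$

It also constructs $K$ independent unbiased estimators $\hat G_i^{(1)},\dots,\hat G_i^{(K)}$ of $G_i(B_i)$, whose noise is still of order $\delta$.

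*The polynomial statistic.* Let $e_{ir}$ be the $r$th elementary symmetric function of $G_i(\beta_1),\dots,G_i(\beta_K)$. Newton's identities express it as a linear combination of products of traces of powers of $G_i(B_i)$, each of total degree $r$. In each product, replace the $r$ occurrences of $G_i(B_i)$ by $\hat G_i^{(1)},\dots,\hat G_i^{(r)}$. This gives an unbiased estimator $\hat e_{ir}$, with $\hat e_{i0}=1$. Define

$$\hat F(b)=\frac1m\sum_i\sum_{r=0}^K(-1)^r\hat e_{ir}G_i(b)^{K-r},\qquad F_\beta(b)=\frac1m\sum_i\prod_{k=1}^K\{G_i(b)-G_i(\beta_k)\}.$$

Then $\hat F$ is unbiased for $F_\beta$.

*The mean statistic.* Let $\hat G=m^{-1}\sum_i\hat G_i^{(1)}$. Under von Mises-Fisher frames its mean is $\mathcal M_M(D_\beta)$, where

$$\mathcal M_M(D)=\mathbb E_{\Gamma\sim \mathrm{vMF}(M,\kappa)}(\Gamma D\Gamma^\top),\qquad D_\beta=\operatorname{diag}\Big\{m^{-1}\sum_iG_i(\beta_k)\Big\}_{k\le K}.$$

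### 3.2 Algorithm

**Algorithm 1.** Estimation of the slopes.

1. Compute $\hat\Theta_1$ from the first block. Choose $\tilde\beta\in[-1,1]^K$ to minimize the matching distance $d$ between the spectrum of $\hat\Theta_1$ and $(f_1(\tilde\beta_1),\dots,f_1(\tilde\beta_K),0,\dots,0)$.
2. Let $\mathcal B=\{\beta'\in[-1,1]^K:d(\beta',\tilde\beta)\le C_0\delta\}$. Let $\mathcal I$ consist of the points of $[-2,2]$ within $(C_0+1)\delta$ of $\{0,\tilde\beta_1,\dots,\tilde\beta_K\}$.
3. Construct $G_i$ as in Appendix B, and compute the $\hat G_i^{(r)}$ from the remaining blocks.
4. Let $\hat\beta_{\rm P}$ minimize $\sup_{\mathcal I}|\hat F-F_{\beta'}|$ over $\beta'\in\mathcal B$.
5. Let $\hat\beta_{\rm M}$ minimize $\|\hat G-\mathcal M_{M'}(D_{\beta'})\|+|\operatorname{tr}\hat G-\operatorname{tr}D_{\beta'}|$, jointly over $\beta'\in\mathcal B$ and frames $M'$.
6. Output $\hat\beta=\hat\beta_{\rm M}$ if $m\rho^4>m^{1/K}$, and $\hat\beta=\hat\beta_{\rm P}$ otherwise.

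Only Steps 5 and 6 use $\kappa$.

### 3.3 Inference

For $K\ge2$, the hypothesis $\beta=0$ is rejected if at least one of the following holds, with $C_1$ a sufficiently large constant:

$$\|\tilde\beta\|_\infty>C_0\delta,\qquad \frac1m\sum_i\operatorname{tr}(\hat G_i^{(1)}\hat G_i^{(2)})>\frac{C_1\delta^2}{\sqrt m},\qquad \|\hat G\|+|\operatorname{tr}\hat G|>\frac{C_1\delta}{\sqrt m}. \tag{4}$$

This test does not use $\kappa$.

### 3.4 Minimax properties

**Assumption 1.**

- **(A1)** $|x_{ij}|\le1$, and $n^{-1}\sum_j(x_{ij}-\bar x_i)^2\ge v>0$ in every cluster.
- **(A2)** $\beta\in[-1,1]^K$, $p\ge2K$, and $T\ge10\nu_Kp$.
- **(A3)** The pairs $(\Gamma_i,\Sigma_{i0})$ are independent, $\Gamma_i\sim\mathrm{vMF}(M,\kappa)$, and $\mathbb E(\|\Sigma_{i0}\|\|\Sigma_{i0}^{-1}\|)\le\Lambda$, where $\Lambda\ge1$.

The moment condition allows Gaussian random intercepts. Slopes may vanish or coincide, and $m$ is unrestricted.

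*Arbitrary projections.* The first result does not use (A3).

**Theorem 1.** *Assume (A1) and (A2), and let the frames and baselines be arbitrary. Let $s\le K$ be the largest number of slopes, counted with multiplicity, in a closed interval of length $\delta$. With probability at least $0.95$,*

$$d(\hat\beta_{\rm P},\beta)\le C\sqrt{p/N}\;m^{-1/(2s)}.$$

The proof is in Appendix A.1. The estimator does not use $s$. It is consistent as $m\to\infty$ with $n$ and $T$ fixed, and converges at rate $m^{-1/2}$ for separated slopes. It is also unchanged when each cluster's data undergo a separate invertible linear transformation, so Theorem 1 extends to non-orthogonal components.

*Von Mises-Fisher projections.* Let $\mathcal P_\kappa$ be the set of laws satisfying (1) and Assumption 1, for a given design and a given $\kappa$. The slopes, the mean frame and the laws of the baselines are unknown.

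**Theorem 2.** *Let $m_{\rm eff}=m^{1/K}+m\rho^4$. For all $m\ge1$ and $\kappa\ge0$:*

*(i) Algorithm 1 satisfies*

$$\sup_{\mathcal P_\kappa}\mathbb P\Big\{d(\hat\beta,\beta)>C\sqrt{\frac{p}{Nm_{\rm eff}}}\Big\}\le0.05.$$

*(ii) Every estimator $\check\beta$ satisfies*

$$\sup_{\mathcal P_\kappa}\mathbb P\Big\{d(\check\beta,\beta)>c\sqrt{\frac{p}{Nm_{\rm eff}}}\Big\}\ge0.4,$$

*even if every baseline is known to equal $I$.*

The proof is in Appendices A.2 and A.3. If $\kappa$ is unknown and unrestricted, Theorem 1 and part (ii) at $\kappa=0$ show that the minimax rate is $\delta m^{-1/(2K)}$.

**Theorem 3.** *Let $K\ge2$ and $r_*=\delta(m^{1/2}+m\rho^4)^{-1/2}$. Uniformly over $\mathcal P_\kappa$, test (4) has size at most $0.05$, and has power at least $0.95$ when $\|\beta\|_\infty\ge Cr_*$. For every test of $\beta=0$ against $\|\beta\|_\infty\ge cr_*$, the two worst-case error probabilities sum to at least $0.8$.*

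The proof is in Appendix A.4.

## 4 Implications for Multilevel Studies

For $K\ge2$, Theorem 2 gives three regimes.

| Concentration | Order of $m_{\rm eff}$ | Minimax error |
|---|---|---|
| $\kappa\le p\,m^{-(K-1)/(4K)}$ | $m^{1/K}$ | $\sqrt{p/N}\,m^{-1/(2K)}$ |
| $p\,m^{-(K-1)/(4K)}\le\kappa\le p$ | $m(\kappa/p)^4$ | $(p/\kappa)^2\sqrt{p/(mN)}$ |
| $\kappa\ge p$ | $m$ | $\sqrt{p/(mN)}$ |

In the first regime, knowing that the projections are von Mises-Fisher is worth at most a constant factor. Halving the error rate takes $4^K$ times as many clusters, but only four times as many observations per cluster. In the last regime, the two ways of enlarging a study are equally effective. A concentration should therefore be judged against the dimension.

Theorems 2 and 3 also separate detection from estimation. With $K\ge3$ and diffuse projections, consider effects much larger than $\delta m^{-1/4}$ and much smaller than $\delta m^{-1/(2K)}$. Their presence can be established, but their slopes cannot be estimated uniformly with small relative error.

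## 5 Discussion

For slopes shared across cluster-specific projections, $m$ clusters are worth $m^{1/K}+m\rho^4$, up to constants. The first term comes from averaging characteristic polynomials and the second from averaging matrices. The lower bound shows that no other use of the data, including a hierarchical likelihood, improves on the better of the two.

The results have several limits. First, the upper bounds concern one covariate with fixed slopes, and the covariance outside the $K$ components is constant within a cluster. The lower bounds apply to any larger model containing this one. Second, the least favorable laws have a spherical baseline. Well-separated baseline eigenvalues could label the components and permit faster rates. Third, estimation in the last two regimes uses $\kappa$, and the cost of adapting to it is not determined here. Fourth, the sample splitting and the constants grow quickly with $K$. Algorithm 1 establishes attainability, and no claim is made about its numerical performance.

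# Appendix

## A Theory and Proof

Say that a family $(E_i)$ of independent centered $p\times p$ matrices has *level* $\sigma$ if, for all deterministic $A_i,A_i'$,

$$\mathbb E\Big\|\sum_iA_iE_iA_i'\Big\|^2\le\sigma^2\sum_i\|A_i\|^2\|A_i'\|^2,\qquad \mathbb E\{\operatorname{tr}(A_iE_i)\}^2\le\sigma^2\|A_i\|^2. \tag{A.1}$$

Four rules follow from the definition, as long as independence over $i$ is retained.

- Levels add under sums.
- A deterministic factor of norm at most $a$ multiplies the level by $a$.
- Levels multiply under products of independent families, by conditioning on one factor.
- Averaging disjoint groups of $h$ members divides the level by $\sqrt h$.

For vectors padded with equally many zeros,

$$d(a,b)\le2\,d\{(a,0),(b,0)\}. \tag{A.2}$$

Indeed, equally many coordinates of $a$ and $b$ are matched with padding, and these can be matched with each other.

The following lemma is proved in Appendix B.

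**Lemma A.1.** *Assume (A1) and (A2), and condition on the frames and baselines. The law of $\tilde\beta$ does not depend on them, and $\mathbb P(\beta\in\mathcal B)\ge0.99$ for large $C_0$. Given also a pilot with $\beta\in\mathcal B$, property (3) holds and*

$$\hat G_i^{(r)}=\Sigma_{i0}^{-1/2}\{G_i(B_i)+E_i^{(r)}\}\Sigma_{i0}^{1/2}.$$

*The errors are independent over $(i,r)$, and $(E_i^{(r)})_i$ has level $C\delta$ for each $r$.*

All upper-bound arguments below condition on such a pilot.

### A.1 Proof of Theorem 1

*Stochastic error.* The matrix $G_i(B_i)$ has rank at most $K$ and norm at most $C\delta$. Expand the trace of a product of $r$ distinct copies of its estimator. The baselines cancel. The noise-free term is at most $C\delta^r$ in absolute value, and every other term is the trace of a matrix of level $C\delta^r$. Independence of the copies then gives $\mathbb E\hat e_{ir}^2\le C\delta^{2r}$.

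Let $\phi=\hat F-F_\beta$. By (3) and independence over clusters, for $b\in\mathcal I$,

$$\mathbb E\phi(b)^2\le C\delta^{2K}/m,\qquad \mathbb E\phi'(b)^2\le C\delta^{2K-2}/m.$$

The set $\mathcal I$ has at most $K+1$ components $J$, each of length between $\delta$ and $C\delta$. On each, $\sup_J\phi^2\le2|J|^{-1}\int_J\phi^2+2|J|\int_J\phi'^2$. Hence

$$\mathbb E\sup_{\mathcal I}|\hat F-F_\beta|^2\le C\delta^{2K}/m. \tag{A.3}$$

*Inversion.* We show that every $\beta'\in\mathcal B$ satisfies

$$\sup_{\mathcal I}|F_\beta-F_{\beta'}|\ge c\,\delta^{K-s}d(\beta,\beta')^s. \tag{A.4}$$

Put $\omega(u)=\min(|u|,\delta)$. All summands of $F_\beta(b)$ have the same sign. By (3), $|F_\beta(b)|$ is therefore within a factor $C_2\ge1$ of $\prod_k\omega(b-\beta_k)$, and likewise for $\beta'$.

Suppose that $d=d(\beta,\beta')>0$, and fix $A>4^{K+1}C_2^4$. Consider the values $r=\min(d,\delta)A^{-3l}$ for $1\le l\le2K^2$. For one of them, no two of the $2K$ coordinates of $\beta$ and $\beta'$ are at a distance in $(r,A^3r]$. Being within distance $r$ is then an equivalence relation on these coordinates. Since $r<d$, some class contains unequal numbers of coordinates from the two vectors.

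Let $z$ be the largest point of this class. The points $b_1=z+r$ and $b_2=z+Ar$ lie in $\mathcal I$. The ratio $\omega(b_2-w)/\omega(b_1-w)$ belongs to $[A/2,2A]$ for coordinates $w$ in the class, and to $[1/2,2]$ for the others. Thus $|F_{\beta'}/F_\beta|$ changes between $b_1$ and $b_2$ by a factor of at least $A/(4^KC_2^4)>4$.

At one of the two points this ratio lies outside $[1/2,2]$, so $|F_\beta-F_{\beta'}|\ge|F_\beta|/2$ there. That point is at least $r$ from every $\beta_k$, and more than $\delta/2$ from all but $s$ of them. Hence $|F_\beta|\ge cr^s\delta^{K-s}$ there. Since $d\le2C_0\delta$, we have $r\ge cd$, which proves (A.4).

The minimizer satisfies $\sup|F_{\hat\beta_{\rm P}}-F_\beta|\le2\sup|\hat F-F_\beta|$. The theorem follows from (A.3), (A.4) and Markov's inequality. ∎

### A.2 Proof of Theorem 2(i)

**Lemma A.2.** *Let $K\ge2$, and write a symmetric matrix as $D=D^0+tI_K$ with $\operatorname{tr}D^0=0$. Then*

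$$\mathcal M_M(D)=aMD^0M^\top+t\{a_1MM^\top+a_0(I-MM^\top)\},$$

*where $a,a_0,a_1$ depend only on $(p,K,\kappa)$, $a_0,a_1\in[0,1]$, and $a\ge c\rho^2$.*

*Proof.* The law of $\Gamma$ is invariant under $\Gamma\mapsto U\Gamma R^\top$ for orthogonal $U,R$ with $UM=MR$. Taking $R=I$ shows that $\mathcal M_M(D)$ is block diagonal and is scalar on the complement of $M$. The remaining equivariance gives the stated form by Schur's lemma, since the traceless symmetric matrices form an absolutely irreducible representation of $O(K)$. Also $0\preceq\mathbb E\Gamma\Gamma^\top\preceq I$.

Let $X=M^\top\Gamma$. The two standard traceless $2\times2$ choices of $D$ give

$$a=\mathbb E(X_{11}^2-X_{12}^2)=\mathbb E(X_{22}^2-X_{21}^2)=\mathbb E(X_{11}X_{22}+X_{12}X_{21}).$$

Thus $4a=\mathbb E\operatorname{Re}\zeta^2$, where $\zeta=X_{11}+X_{22}+\mathrm i(X_{12}-X_{21})$. Rotating the first two columns of $\Gamma$ rotates $\zeta$. Given $|\zeta|$, its argument is consequently von Mises with concentration $\kappa|\zeta|$.

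The modified Bessel functions satisfy $I_2(t)/I_0(t)\ge ct^2/(1+t^2)$, by positivity and their behavior at zero and infinity. With $w=\mathbb E|\zeta|^2$, Jensen's inequality yields

$$4a=\mathbb E\Big\{|\zeta|^2\frac{I_2(\kappa|\zeta|)}{I_0(\kappa|\zeta|)}\Big\}\ge\frac{c\kappa^2w^2}{1+\kappa^2w}\ge\frac c2\min(\kappa^2w^2,w).$$

It suffices to prove $w\ge c\max(1/p,\rho^2)$.

A continuous positive semidefinite kernel $k(M,\Gamma)$ that is invariant under simultaneous rotation has nonnegative von Mises-Fisher expectation. To see this, multiply it by the positive semidefinite kernel $e^{\kappa\operatorname{tr}M^\top\Gamma}$ and integrate over both arguments. Apply this fact to

$$X_{11}^2-1/p=\langle\mu_1\mu_1^\top-I/p,\ \gamma_1\gamma_1^\top-I/p\rangle$$

and to $X_{11}X_{22}-X_{12}X_{21}=\langle\mu_1\wedge\mu_2,\gamma_1\wedge\gamma_2\rangle$. With $u=\mathbb E(X_{11}^2+X_{12}^2)$, it gives $w\ge2u\ge2/p$.

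Given the other columns, $\gamma_1$ is von Mises-Fisher on a sphere of dimension $p-K$. Integration by parts on that sphere gives

$$(p-K)\mathbb EX_{11}=\kappa\,\mathbb E\Big(1-\sum_lX_{1l}^2\Big)\ge\kappa(1-Ku).$$

So $p\sqrt u\ge\kappa(1-Ku)$, and $u\ge\min\{1/(2K),\kappa^2/(4p^2)\}\ge c\rho^2$. ∎

*Proof of Theorem 2(i).* If $m\rho^4\le m^{1/K}$, apply Theorem 1. Otherwise $K\ge2$ and $\rho>0$.

By Lemma A.1, conditioning on the pilot does not change the law of the frames and baselines. The matrices $G_i(B_i)$ are independent, commute with their baselines, and have Frobenius norm at most $C\delta$. Applying (A.1) with $A_i=\Sigma_{i0}^{-1/2}$ and $A_i'=\Sigma_{i0}^{1/2}$, and then (A3), gives

$$\mathbb E\|\hat G-\mathcal M_M(D_\beta)\|^2+\mathbb E(\operatorname{tr}\hat G-\operatorname{tr}D_\beta)^2\le C\delta^2/m. \tag{A.5}$$

For $\beta'\in\mathcal B$ and a frame $M'$, let

$$\eta=\|\mathcal M_M(D_\beta)-\mathcal M_{M'}(D_{\beta'})\|+|\operatorname{tr}(D_\beta-D_{\beta'})|.$$

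For diagonal $D$, the eigenvalues of $\mathcal M_M(D)-ta_0I$ are the numbers $aD^0_{kk}+t(a_1-a_0)$ and $p-K$ zeros. Weyl's inequality and (A.2) show that the diagonals of $D_\beta$ and $D_{\beta'}$ are within matching distance $3\eta/a+\eta$. The function $m^{-1}\sum_iG_i$ satisfies (3), and $d(\beta,\beta')\le2C_0\delta$. Therefore

$$d(\beta,\beta')\le C\eta/\rho^2. \tag{A.6}$$

At the minimizer in Step 5, (A.5) gives $\eta\le C\delta/\sqrt m$ with probability at least $0.99$. This proves the claim. ∎

### A.3 Proof of Theorem 2(ii)

Take $\Sigma_{i0}=I$. Let $\mathbb Q_{\beta,\kappa}$ be the law of all the data when $M$ is drawn uniformly. Throughout, $\|\beta\|_\infty\le\epsilon\delta$, where $\epsilon$ is below a sufficiently small constant. The cluster index is omitted where possible, and all bounds are uniform in it.

Coordinates of a uniform unit vector are sub-Gaussian. Hence, for a uniform frame $\Gamma$ and a fixed frame $H$ with at most $2K$ columns,

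$$\mathbb E\exp(cp\|H^\top\Gamma\|_F^2)\le C. \tag{A.7}$$

Let $\mathbb P_0$ be the law of one cluster at $\beta=0$, with expectation $\mathbb E_0$ and $L^r$ norms $\|\cdot\|_r$. The likelihood ratio is

$$L_{\beta,\Gamma}=\exp\Big[-\frac12\sum_{j,t,k}\big\{x_j\beta_k+(e^{-x_j\beta_k}-1)(\gamma_k^\top y_{jt})^2\big\}\Big].$$

Its average over uniform $\Gamma$, denoted $\bar L_\beta$, is entire and symmetric in $\beta\in\mathbb C^K$.

Consider $r\le2K$ frames, and complex slope vectors $\beta^{(a)}$ of small norm. Let $O$ be the Gram matrix of $(\Gamma_1,\dots,\Gamma_r)$ minus the identity, and let $\Delta_j=\operatorname{diag}(1-e^{x_j\beta_k^{(a)}})_{a,k}$. Gaussian integration gives

$$\mathbb E_0\prod_{a=1}^rL_{\beta^{(a)},\Gamma_a}=\prod_j\det(I+\Delta_jO)^{-T/2}=\exp\Big\{\frac T2\sum_j\sum_{l\ge2}\frac{(-1)^l}{l}\operatorname{tr}(\Delta_jO)^l\Big\}. \tag{A.8}$$

The linear term is absent because $O$ has zero diagonal.

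**Lemma A.3.** *We have $\mathbb P_0(\bar L_\beta<1/2)\le C\epsilon^{2K}$. Suppose also that $\|\beta'\|_\infty\le\epsilon\delta$, and that $\sum_k\beta_k^l=\sum_k\beta_k'^l$ for $1\le l<s$, where $1\le s\le K$. Then*

$$\mathrm{TV}(\mathbb Q_{\beta,0},\mathbb Q_{\beta',0})\le C\sqrt m\,\epsilon^s.$$

*Proof.* For complex slopes bounded by $\epsilon_0\delta$, the modulus of (A.8) is at most $\exp(C\epsilon_0^2p\|O\|_F^2)$. Use $K$ copies of such a vector $b$ and $K$ copies of its conjugate, and average over the frames. For a small constant $\epsilon_0$, (A.7) and Hölder's inequality give $\|\bar L_b\|_{2K}\le C$.

Expand $\bar L_\beta=1+\sum_{l\ge1}H_l(\beta)$ into homogeneous polynomials. Cauchy's formula for $z\mapsto\bar L_{z\beta}$ on $|z|=\epsilon_0/\epsilon$ gives $\|H_l(\beta)\|_{2K}\le C(\epsilon/\epsilon_0)^l$. Thus $\|\bar L_\beta-1\|_{2K}\le C\epsilon$, and Markov's inequality proves the first claim.

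Each $H_l$ is symmetric, so it is a polynomial in the power sums of order at most $l$. Hence $\|\bar L_\beta-\bar L_{\beta'}\|_2\le C\epsilon^s$. Splitting according to whether $\max(\bar L_\beta,\bar L_{\beta'})\ge1/2$ gives

$$\mathbb E_0\big(\bar L_\beta^{1/2}-\bar L_{\beta'}^{1/2}\big)^2\le2\|\bar L_\beta-\bar L_{\beta'}\|_2^2+\mathbb P_0(\bar L_\beta<1/2)\le C\epsilon^{2s}.$$

Squared Hellinger distance is subadditive over independent clusters, which proves the second claim. ∎

Fix a real $\beta$ and drop its subscript. Since $L_\Gamma=L_{-\Gamma}$, the von Mises-Fisher density may be replaced by its even part $h_M(\Gamma)\propto\cosh\{\kappa\operatorname{tr}(M^\top\Gamma)\}$. Define

$$w_M=h_M-1,\qquad V_M=\int L_\Gamma\, w_M(\Gamma)\,d\Gamma,\qquad \mathcal K(M,M')=\mathbb E_0V_MV_{M'}.$$

Given $M$, the likelihood ratio of a cluster is $\bar L+V_M$.

**Lemma A.4.** *With $\theta=\epsilon^2\rho^4$ and $z=\|M^\top M'\|_F$,*

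$$|\mathcal K(M,M')|\le C\theta(1+pz^2)\exp(C\theta pz^2).$$

*Proof.* By (A.8),

$$\mathcal K(M,M')=\iint\Phi(\Gamma^\top\Gamma')\,w_M(\Gamma)w_{M'}(\Gamma')\,d\Gamma\,d\Gamma',$$

where $\log\Phi(X)=(T/2)\sum_j\sum_{l\ge1}l^{-1}\operatorname{tr}(\Delta_jX\Delta_jX^\top)^l$ and now $\Delta_j=\operatorname{diag}(1-e^{x_j\beta_k})_k$. The function $\log\Phi$ is even, vanishes at zero, and has Hessian bounded by $C\epsilon^2p$ on $\|X\|\le1$. On that convex set, with $\lambda=C\epsilon^2$,

$$\|\nabla^2\Phi(X)\|\le\lambda p\exp(\lambda p\|X\|_F^2). \tag{A.9}$$

*Step 1: a rotation in $2K$ dimensions.* Write the singular value decomposition $M^\top M'=U\sin(\Omega)W^\top$, with $\Omega$ diagonal and entries in $[0,\pi/2]$. As $p\ge2K$, there is a frame $Q$ orthogonal to $M$ such that $M'=(MU\sin\Omega+QW\cos\Omega)W^\top$. Set

$$A=MU\Omega W^\top Q^\top-QW\Omega U^\top M^\top,$$

$$M_t=e^{tA}Q=\{MU\sin(t\Omega)+QW\cos(t\Omega)\}W^\top.$$

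Then $M_1=M'$, $\|A\|\le\pi z/2$, and $\|M^\top M_t\|_F\le z$ for $|t|\le1$. Moreover $A=PAP$, where $P$ projects onto the span of $M$ and $Q$.

Let $\varphi(t)=\mathcal K(M,M_t)$. The reflection $I-2MM^\top$ sends $(M,M_t)$ to $(-M,M_{-t})$. Hence $\varphi$ is even and $\varphi'(0)=0$.

*Step 2: the second derivative.* Move $e^{tA}$ into the argument of $\Phi$, differentiate twice, and change variables back. With $X=\Gamma^\top\Gamma'$,

$$\varphi''(t)=\iint\big\{\nabla^2\Phi(X)[\Gamma^\top A\Gamma',\Gamma^\top A\Gamma']+\langle\nabla\Phi(X),\Gamma^\top A^2\Gamma'\rangle\big\}w_M(\Gamma)w_{M_t}(\Gamma').$$

The reflection $\Gamma\mapsto(2P-I)\Gamma$ preserves $w_M$ and $P\Gamma$. It sends $X$ to a matrix $X^*$ with $X+X^*=2\Gamma^\top P\Gamma'$. Since $\nabla\Phi$ is odd, it may be replaced in the integral by $\{\nabla\Phi(X)-\nabla\Phi(-X^*)\}/2$. Apply (A.9) along the segment from $-X^*$ to $X$, and use the reflection again to remove $X^*$ from the bound. This yields $|\varphi''(t)|\le C\lambda pz^2J_t$, where

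$$J_t=\iint\|P\Gamma\|_F^2\|P\Gamma'\|_F^2\,e^{\lambda p\|X\|_F^2}\,|w_M(\Gamma)|\,|w_{M_t}(\Gamma')|.$$

*Step 3: the factor $\rho^4$.* We claim that $J_t\le C\rho^4\exp(C\theta pz^2)$ for $|t|\le1$.

If $\kappa\le\sqrt p$, then (A.7) bounds the $L^2$ norm of $w_M$ by $C\kappa^2/p$. The Cauchy-Schwarz inequality and (A.7) give $J_t\le C(\kappa^2/p)^2p^{-2}=C\rho^4$.

Now let $\kappa>\sqrt p$, so that $\rho\ge p^{-1/2}$. Use $|w_M|\le h_M+1$. The rest of the integrand is even in each frame. It therefore suffices to bound its expectation for independent von Mises-Fisher frames with means $M$ and $M_t$, each of concentration $0$ or $\kappa$.

For such a $\Gamma$, and a fixed frame $H$ with at most $2K$ columns,

$$\|H^\top\Gamma\|_F\le C\rho\|H^\top M\|_F+\xi/\sqrt p,\qquad \mathbb Ee^{c\xi^2}\le C. \tag{A.10}$$

To verify this, write $\Gamma=MY+(I-MM^\top)\Gamma$ with $Y=M^\top\Gamma$. Each column of the second term has norm at most one and is rotation invariant in dimension at least $p/2$. This term contributes a sub-Gaussian variable divided by $\sqrt p$. If $\rho=1$, then $\|Y\|_F\le\sqrt K\rho$. Otherwise the density of $\Gamma$ is at most $\exp(\sqrt Kp\rho\|Y\|_F)$. On $\{\|Y\|_F>C\rho\}$, this is at most $\exp(cp\|Y\|_F^2/2)$, with $c$ from (A.7). Thus $\sqrt p\,\|Y\|_F1\{\|Y\|_F>C\rho\}$ is sub-Gaussian, proving (A.10).

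Taking $H=(M,Q)$ gives $\mathbb E\|P\Gamma\|_F^4\le C\rho^4$, and likewise for $\Gamma'$. Next apply (A.10) to $\Gamma$ with $H=\Gamma'$, and then to $\Gamma'$ with $H=M$. This gives

$$\|X\|_F\le C\rho^2z+C(\xi+\xi')/\sqrt p.$$

For small $\lambda$, it follows that $\mathbb Ee^{2\lambda p\|X\|_F^2}\le Ce^{C\theta pz^2}$. The Cauchy-Schwarz inequality proves the claim.

*Step 4: centering.* We have shown $|\varphi(1)-\varphi(0)|\le C\theta pz^2e^{C\theta pz^2}$. By rotation invariance, $\varphi(0)$ is the same for all orthogonal pairs of frames. The kernel $\mathcal K$ has mean zero over independent uniform $M,M'$, because $\int w_M\,dM=0$. Averaging and using (A.7) gives $|\varphi(0)|\le C\theta$. ∎

**Lemma A.5.** *If $m\theta$ is below a small constant, then*

$$\mathrm{TV}(\mathbb Q_{\beta,\kappa},\mathbb Q_{\beta,0})\le C\big(\sqrt{m\theta}+m\epsilon^{2K}\big).$$

*Proof.* We use the second moment method (Ingster and Suslina, 2003), after raising the reference density where it is small. Let $u_i=(1/2-\bar L_i)_+$ and $\bar u_i=\mathbb E_0u_i$. By Lemma A.3, $\bar u_i\le C\epsilon^{2K}$. Replace the densities $\bar L_i+V_{iM}$ and $\bar L_i$ by

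$$\frac{\bar L_i+u_i+V_{iM}}{1+\bar u_i}\qquad\text{and}\qquad\frac{\bar L_i+u_i}{1+\bar u_i}.$$

Each joint law changes by at most $\sum_i\bar u_i$ in total variation. The modified laws satisfy

$$1+\chi^2=\mathbb E_{M,M'}\prod_i\{1+\mathbb E_0(\alpha_iV_{iM}V_{iM'})\},\qquad \alpha_i=\frac1{(1+\bar u_i)(\bar L_i+u_i)}\le2.$$

Expand the product. The term indexed by a set $S$ of clusters equals

$$\mathbb E_0\Big[\Big(\mathbb E_M\prod_{i\in S}V_{iM}\Big)^2\prod_{i\in S}\alpha_i\Big]\le2^{|S|}\,\mathbb E_{M,M'}\prod_{i\in S}\mathcal K_i(M,M').$$

Summing over $S$, and using Lemma A.4 and (A.7), gives

$$1+\chi^2\le\mathbb E\prod_i(1+2|\mathcal K_i|)\le\mathbb E\exp\{Cm\theta(1+pz^2)\}\le1+Cm\theta.$$

Total variation is at most $\sqrt{\chi^2}$. ∎

*Proof of Theorem 2(ii).* Let $b,b'\in[-1,1]^K$ list the points at which the Chebyshev polynomial of degree $K$ equals $1/2$ and $-1/2$, respectively. They are the roots of two polynomials that differ only in the constant term. Their power sums of order below $K$ therefore agree, and $d(b,b')>0$ depends only on $K$.

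Take $\beta=\epsilon\delta b$ and $\beta'=\epsilon\delta b'$, with $\epsilon=c_1m_{\rm eff}^{-1/2}$. Then $m\epsilon^{2K}\le c_1^{2K}$ and $m\theta\le c_1^2$. For small $c_1$, Lemmas A.3 and A.5 and the triangle inequality give $\mathrm{TV}(\mathbb Q_{\beta,\kappa},\mathbb Q_{\beta',\kappa})\le0.2$.

Under one of these two laws, any estimator errs by more than $d(\beta,\beta')/3=c\epsilon\delta$ with probability at least $0.4$. Each law is an average over $M$ of members of $\mathcal P_\kappa$, so the same holds for some $M$. ∎

### A.4 Proof of Theorem 3

The second statistic in (4) has mean $m^{-1}\sum_{i,k}G_i(\beta_k)^2$ and variance at most $C\delta^4/m$, as in Appendix A.1. Bound (A.5) holds for every $\kappa$. For large $C_1$, the following three events thus hold together with probability at least $0.95$:

- $\beta\in\mathcal B$;
- the second statistic is within $C_1\delta^2/\sqrt m$ of its mean;
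- $\|\hat G-\mathcal M_M(D_\beta)\|+|\operatorname{tr}\hat G-\operatorname{tr}D_\beta|\le C_1\delta/\sqrt m$.

On their intersection, the test accepts if $\beta=0$. Conversely, acceptance implies $0\in\mathcal B$ and $\|\beta\|_\infty\le2C_0\delta$. By (3), the second statistic then forces $\|\beta\|_\infty^2\le C\delta^2/\sqrt m$. If $\rho>0$, (A.6) with $\beta'=0$ also forces $\|\beta\|_\infty\le C\delta/(\rho^2\sqrt m)$. Together these give $\|\beta\|_\infty\le Cr_*$, which proves the power claim after enlarging $C$.

For the lower bound, take $\beta=\epsilon\delta(1,-1,0,\dots,0)$ with $\epsilon=c_1r_*/\delta$. Then $m\epsilon^{2K}\le m\epsilon^4\le c_1^4$ and $m\theta\le c_1^2$. Lemma A.3 with $s=2$ and Lemma A.5 give $\mathrm{TV}(\mathbb Q_{\beta,\kappa},\mathbb Q_{0,0})\le0.2$ for small $c_1$. Since $\mathbb Q_{0,0}$ is a null law for every $\kappa$, the error probabilities sum to at least $0.8$. ∎

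## B Details of Algorithm 1

This section specifies Step 3 and proves Lemma A.1.

### B.1 The initial estimators and the pilot

**Lemma B.1.** *Let $(E_i)$ be independent, centered, symmetric, and invariant in law under orthogonal conjugation. If $\mathbb E\|E_i\|^2\le\sigma^2$ and $\mathbb E(\operatorname{tr}E_i)^2\le\sigma^2$, the family has level $C\sigma$.*

*Proof.* The scalar parts $(\operatorname{tr}E_i/p)I$ satisfy (A.1) directly, on bounding the operator norm by the Frobenius norm. The traceless parts can be written in law as $O_iZ_iO_i^\top$, where the $O_i$ are independent and uniform on $SO(p)$, and $\mathbb E\|Z_i\|^2\le4\sigma^2$. Condition on the $Z_i$.

A centered $l$-Lipschitz function on $SO(p)$ is sub-Gaussian with variance proxy $Cl^2/p$ (Meckes, 2019, Chapter 5). The function $\operatorname{tr}(A_iOZ_iO^\top)$ is centered and has Lipschitz constant at most $2\sqrt p\|A_i\|\|Z_i\|$. This gives the trace bound.

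For unit vectors $u,w$, the sum $\sum_iu^\top A_iO_iZ_iO_i^\top A_i'w$ has variance proxy $Cp^{-1}\sum_i\|A_i\|^2\|A_i'\|^2\|Z_i\|^2$. A union bound over two $1/4$-nets, each of size at most $9^p$, gives the operator-norm bound. ∎

Let $W$ be standard Wishart with $\tau\ge10p$ degrees of freedom. Put $U=W/\tau-I$ and $V=(\tau-p-1)W^{-1}-I$, which are both centered. We use three published facts.

- $\mathbb E\|U\|^4\le C(p/\tau)^2$ (Vershynin, 2018, Theorem 4.6.1).
- $\mathbb P\{\|W^{-1}\|^{1/2}\ge te\sqrt\tau/(\tau-p+1)\}\le t^{-(\tau-p)}$ for $t\ge1$ (Halko et al., 2011, Proposition 10.4). Hence $\mathbb E\|\tau W^{-1}\|^4\le C$.
- $\operatorname{Var}(\operatorname{tr}V)=2p(\tau-1)/\{(\tau-p)(\tau-p-3)\}$, from the inverse Wishart moments of von Rosen (1988).

Also $\operatorname{Var}(\operatorname{tr}U)=2p/\tau$ and $V=-\tau W^{-1}\{U+(p+1)I/\tau\}$. By Lemma B.1, families of independent copies of $U$ or of $V$ have level $C\sqrt{p/\tau}$.

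The baseline commutes with $B_i$. After conjugation by $\Sigma_{i0}^{1/2}$, the normalized $j$th summand in (2) becomes

$$e^{-x_{ij}B_i/2}(I+V_{ij})\,e^{(x_{ij'}-x_{ij})B_i/2}\,(I+U_{ij'})e^{x_{ij'}B_i/2}.$$

The four rules following (A.1), together with $h\tau\ge cN$, give

$$\hat\Theta_i=\Sigma_{i0}^{-1/2}\{f_i(B_i)+E_i\}\Sigma_{i0}^{1/2},\qquad (E_i)\text{ of level }C\delta. \tag{B.1}$$

If $x_i^{\rm med}$ is a median of the covariates in cluster $i$, then

$$\sum_{j\le h}(x_{ij'}-x_{ij})=\sum_j|x_{ij}-x_i^{\rm med}|\ge nv/2.$$

Hence $c\le f_i'\le C$ on $[-2,2]$.

The symmetric matrix $f_1(B_1)$ has at most $K+1$ distinct eigenvalues. By the Bauer-Fike theorem and continuity along $f_1(B_1)+tE_1$, its spectrum can be matched to that of $\hat\Theta_1$ within $(2K+1)\|E_1\|$. The definition of the pilot and (A.2) give $d(\tilde\beta,\beta)\le C\|E_1\|$. Markov's inequality determines $C_0$.

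Changing the frame or baseline amounts to an invertible linear transformation of the data, which conjugates $\hat\Theta_1$. The law of the pilot is therefore unaffected.

### B.2 Compression of the spectrum

A single interpolating polynomial can amplify the noise when the gaps between slopes have very different sizes. The next lemma closes the gaps one scale at a time.

**Lemma B.2.** *Let $\mathcal J\ni0$ be a union of at most $J\le K+1$ nondegenerate compact intervals, of total length at most $\ell$. There is a composition $g$ of at most $J-1$ maps $u\mapsto Rq(u/R)$ with the following properties.*

*(a) Each $q$ is a polynomial of degree at most $2J-1$, with $q(0)=0$ and coefficients bounded by $C$. Each $R$ is at least $\ell$, and $[-R,R]$ contains the image of $\mathcal J$ under the preceding maps.*

*(b) For $u<u'$ in $\mathcal J$,*

$$c\min(u'-u,\ell)\le g(u')-g(u)\le C\min(u'-u,\ell).$$

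*Proof.* We use induction on $J$. For $J=1$, take the identity. Otherwise let $R$ be the diameter of $\mathcal J$. Choose constants $\eta_0=1/(2J)>\eta_1>\dots>\eta_J>0$, each sufficiently small in terms of the preceding one. If $\eta_JR\le\ell$, the identity again suffices.

Suppose that $\ell<\eta_JR$. Some gap has length at least $\eta_0R$. There are at most $J-1$ gaps, so for some $s<J$ no gap length lies in $[\eta_{s+1}R,\eta_sR)$. Call a gap *long* if its length is at least $\eta_sR$, and fill in all other gaps. This produces intervals $I_1,\dots,I_r$, with $r\ge2$, each of length at most $(J+1)\eta_{s+1}R$.

Translate these intervals so that every long gap shrinks to length $\ell$. Let $g_1$ be the polynomial interpolating this piecewise translation at the $2r$ endpoints, shifted so that $g_1(0)=0$. Put $q(u)=g_1(Ru)/R$.

At the ordered, rescaled nodes, the first divided differences of $q$ lie in $[0,1]$. Any three consecutive nodes span a long gap, so all higher divided differences have denominators at least $\eta_s$. By Newton's interpolation formula, the coefficients of $q$ and $\sup_{[-1,1]}|q''|$ are bounded in terms of $J$ and $\eta_s$.

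The mean value theorem gives a point of each $I_l$ where $g_1'=1$. Taking $\eta_{s+1}$ small enough therefore ensures $1/2\le g_1'\le3/2$ throughout every $I_l$. For $u<u'$ in $\mathcal J$, it follows that

$$\tfrac12\min(u'-u,\ell)\le g_1(u')-g_1(u)\le C(u'-u).$$

Fill in the $r-1$ gaps of length $\ell$ that were created in $g_1(\mathcal J)$. The resulting set contains zero, has at most $J-1$ components, and has total length at most $(J+1)\ell$. Apply the induction hypothesis to this set, with $(J+1)\ell$ in place of $\ell$, and compose with $g_1$. ∎

Apply Lemma B.2 to $\mathcal J=f_i(\mathcal I)$ with $\ell=C\delta\ge\delta$, and call the result $g_i$. Then $G_i=g_i\circ f_i$ satisfies (3). Insert identity maps so that every cluster has exactly $K$ stages.

It remains to estimate each stage. Work in the coordinates of (B.1), since the construction commutes with conjugation. Suppose that the current target $\Theta$ has independent unbiased estimators $\hat\Theta^{(1)},\dots,\hat\Theta^{(2K+1)}$, with errors of level $C\delta$. For $q(u)=\sum_{l\ge1}q_lu^l$, use

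$$\sum_lq_lR^{1-l}\,\hat\Theta^{(1)}\cdots\hat\Theta^{(l)}.$$

This is unbiased for $Rq(\Theta/R)$. When $\beta\in\mathcal B$, part (a) gives $\|\Theta\|\le R$. A term with $k\ge1$ error factors thus has level $C\delta^k$, multiplied by the deterministic scalar $R^{1-k}\le\delta^{1-k}$. The new error again has level $C\delta$, even though $R$ varies between clusters.

Iterating through the $K$ stages uses $(2K+1)^K$ blocks for one estimator of $G_i(B_i)$. The $K$ independent estimators and the pilot use $\nu_K$ blocks in total. This proves Lemma A.1. ∎
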